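# The threshold of oscillating Brownian motion at every estimable jump size: $n\varepsilon^2$-consistency and a stable Poisson–Gaussian transition of the MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillating Brownian motion is observed at equidistant times in $[0,1]$ with step $1/n$. Its squared volatility changes by a factor $e^{\varepsilon_n}$ at an unknown threshold. For a fixed jump, Brutsche and Rohde proved that the maximum likelihood estimator (MLE) of the threshold is $n$-consistent with a stable Poisson-type limit. We determine the rate and the stable limit for bounded jumps with $n\varepsilon_n^2\to\infty$, which is exactly the range in which consistent estimation is possible. The volatility levels may be known or unknown. The rate is $n\varepsilon_n^2$ and is minimax optimal. Vanishing jumps undergo a transition at $|\varepsilon_n|\asymp n^{-1/4}$. Above this size, the limit is the maximizer of a drifted Brownian motion. Below it, the limit is twice that maximizer. At the critical size, it is the maximizer of an explicit Gaussian process with dependent increments. We also construct one confidence interval whose coverage is asymptotically exact in all regimes.

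## 1. Introduction

Given volatility levels $\lambda=(\alpha,\beta)\in(0,\infty)^2$, a threshold $\rho\in\mathbb R$ and a standard Brownian motion $W$, consider the equation
$$dX_t=\sigma_{\lambda,\rho}(X_t)\,dW_t,\qquad \sigma_{\lambda,\rho}=\alpha\mathbf 1_{(-\infty,\rho]}+\beta\mathbf 1_{(\rho,\infty)}.\tag{1.1}$$
It has a pathwise unique strong solution (Le Gall, 1984), the oscillating Brownian motion (OBM) of Keilson and Wellner (1978). We want to estimate $\rho$, also called the level of self-organized criticality, from observations at the times $k/n$, $0\le k\le n$. The difficulty of this task is governed by the *jump size*
$$\varepsilon(\lambda):=\log(\beta^2/\alpha^2),$$
and the threshold is not identifiable when $\varepsilon(\lambda)=0$.

Brutsche and Rohde (2026) studied the MLE for fixed and known levels $\alpha\ne\beta$. On the event that the path accumulates local time at the threshold, they showed that $n$ times its error converges stably to the argsup of a drifted Poisson process. Brutsche, Hahn and Rohde (2026) derived the same type of limit for growing time horizons and unknown levels. They also obtained the rates of the joint MLE in the infill scheme. For a known threshold, the levels are estimated by Lejay and Pigato (2018). The first two papers hold $\varepsilon\neq0$ fixed. They leave open how small a jump can be located, and whether their limit law remains a valid approximation for small jumps.

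Shrinking jumps have been studied in several other models:

- independent observations (Yao, 1987) and Poisson processes (Dachian and Yang, 2015);
- threshold regression (Hansen, 2000; Chen and Stengos, 2026);
- a change of volatility in time (Iacus and Yoshida, 2012);
- the stochastic heat equation (Reiß, Strauch and Trottner, 2023).

The small-jump limit found in these works is the maximizer of a drifted Brownian motion. Dachian (2010) showed that the same variable arises from the Poisson-type law as the jump tends to zero. One might therefore expect to obtain the small-jump behavior for OBM by letting $\varepsilon\to0$ in the law of Brutsche and Rohde. We show that this is correct only for $|\varepsilon|\gg n^{-1/4}$.

Fix $\Lambda>1$ and put $\Theta=[1/\Lambda,\Lambda]^2$. Let $\lambda_n=(\alpha_n,\beta_n)\to\lambda_0=(\alpha_0,\beta_0)$ in $\Theta$ and $x_n\to x_0$ in $\mathbb R$. The observed process $X^n$ solves (1.1) with parameter $(\lambda_n,\rho_0)$ and starts at $x_n$. The process $X$ solves it with parameter $(\lambda_0,\rho_0)$ and the same $W$, and starts at $x_0$. We write $\varepsilon_n=\varepsilon(\lambda_n)$, $\varepsilon_0=\varepsilon(\lambda_0)$, and assume
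$$r_n:=n\varepsilon_n^2\to\infty,\qquad \gamma_n:=\sqrt n\,\varepsilon_n^2\to\gamma\in[0,\infty].\tag{1.2}$$
By compactness, the convergence of $\lambda_n$ and $\gamma_n$ merely selects a subsequence.

Let $L=L_1^{\rho_0}(X)$ be the semimartingale local time, and let $\mathbb P_+=\mathbb P(\,\cdot\mid L>0)$. Up to a null set, $\{L>0\}$ is the event that $X$ reaches $\rho_0$ before time one. The corresponding event for $X^n$ differs from it by a set of probability $o(1)$, because each process is an affine function of $W$ until it reaches $\rho_0$.

With the transition density $p_t^{\lambda,\rho}$ given in (3.1), the log-likelihood
$$\mathcal L_n(\lambda,\rho)=\sum_{k=1}^n\log p_{1/n}^{\lambda,\rho}\big(X^n_{(k-1)/n},X^n_{k/n}\big)$$
is càdlàg in $\rho$. For a càdlàg function $f$ put $f^*(\rho)=\max\{f(\rho-),f(\rho)\}$. We write $\arg\sup f$ for the maximizer of $f^*$ when it is unique. Let $(\hat\lambda_n,\hat\rho_n)$ be a measurable maximizer of $\mathcal L_n^*$ over one of the following sets, defined arbitrarily if no maximizer exists:

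- **(a)** $\{\lambda_n\}\times\mathbb R$, which gives the MLE with known levels;
- **(b)** $\Theta\times\mathbb R$, which gives the joint MLE;
- **(c)** $\Theta\times\mathcal R_n$, which gives the joint MLE with data-driven trimming.

The interval $\mathcal R_n$ is built from
$$F_n(r)=\frac1n\sum_{k=1}^n\mathbf 1\{X^n_{(k-1)/n}\le r\},\qquad Q_n(r)=\sum_{k=1}^n\big(X^n_{k/n}-X^n_{(k-1)/n}\big)^2\,\mathbf 1\{X^n_{(k-1)/n}\le r\}.$$
Let $\tilde\rho_n$ be the smallest observation that maximizes $|Q_n(r)-F_n(r)Q_n(\infty)|$, and let $\hat\pi_n=F_n(\tilde\rho_n)$. Then
$$\mathcal R_n=\big[F_n^{-1}(\hat\pi_n/2),\,F_n^{-1}((1+\hat\pi_n)/2)\big].$$
No tuning parameter is involved.

Two families of processes appear in the limit. For $\varepsilon\ne0$, consider a Poisson point process with intensity $\varepsilon^{-2}e^{\varepsilon/2}$ on $(-\infty,0]$ and $\varepsilon^{-2}e^{-\varepsilon/2}$ on $(0,\infty)$. Let $N$ be the càdlàg process with $N(0)=0$ whose increments count its points, and set
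$$\ell^{\mathrm P}_\varepsilon(z)=\varepsilon N(z)-2\varepsilon^{-2}\sinh(\varepsilon/2)\,z,\qquad z\in\mathbb R.$$
Next, with $\varphi$ the standard normal density, define
$$V(u)=\iint\Big(\mathbf 1_{(0,|u|]}(y)-\frac12\int_0^{|u|}(|x-w|+|y-w|)\,e^{-2((x-w)(y-w))^+}dw\Big)^2\varphi(y-x)\,dx\,dy.$$
Put $V_g(z)=gV(z/g)$ for $0<g<\infty$, together with $V_0(z)=|z|/2$ and $V_\infty(z)=|z|$. Let $\ell^{\mathrm G}_g$ be the continuous Gaussian process with
$$\ell_g^{\mathrm G}(0)=0,\qquad \mathbb E\,\ell_g^{\mathrm G}(z)=-\tfrac12V_g(z),\qquad \operatorname{Var}\big(\ell_g^{\mathrm G}(z)-\ell_g^{\mathrm G}(z')\big)=V_g(z-z').$$

Let $\mathcal F$ be the completed $\sigma$-field generated by $(W_t)_{t\le1}$. On an extension of the probability space, let $\ell$ be a process whose $\mathcal F$-conditional law on $\{L>0\}$ is that of
$$\ell^{\mathrm P}_{\varepsilon_0}\ \text{ if }\varepsilon_0\ne0,\qquad\qquad \ell^{\mathrm G}_{g}\ \text{ with }g=\gamma L/\alpha_0\ \text{ if }\varepsilon_0=0.$$
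On $\{L=0\}$ put $\ell=0$.

**Theorem 1.1.** *Assume (1.2), and in case (b) assume in addition that $r_n/\log n\to\infty$. Then, in each of the cases (a), (b) and (c),*
$$n\varepsilon_n^2\,\frac{L}{\alpha_0\beta_0}\,(\hat\rho_n-\rho_0)\ \xrightarrow{\ \mathcal F\text{-}st\ }\ \Big(\underset{z\in\mathbb R}{\arg\sup}\ \ell(z)\Big)\mathbf 1_{\{L>0\}}.$$
*On $\{L>0\}$ the argsup exists and is unique almost surely.*

Write $\zeta=\arg\max_z\{B(z)-|z|/2\}$ for a two-sided Brownian motion $B$ independent of $\mathcal F$. The theorem contains four regimes.

| Jump size | Limit on $\{L>0\}$ |
|---|---|
| $\varepsilon_n\to\varepsilon_0\ne0$ | $\arg\sup\ell^{\mathrm P}_{\varepsilon_0}$ |
| $n^{-1/4}\ll\lvert\varepsilon_n\rvert\ll1$ | $\zeta$ |
| $\sqrt n\,\varepsilon_n^2\to\gamma\in(0,\infty)$ | $\arg\max\ell^{\mathrm G}_{\gamma L/\alpha_0}$ |
| $n^{-1/2}\ll\lvert\varepsilon_n\rvert\ll n^{-1/4}$ | $2\zeta$ |

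Case (a) with constant $\lambda_n$ and $x_n$ is Theorem 1.1 of Brutsche and Rohde (2026), after a change of scale. The last three rows are new. In the third row the process has dependent increments, since $V$ is not linear (Lemma 3.3).

The factor two has a simple interpretation. A shift of the threshold much smaller than the typical increment $n^{-1/2}$ is detected through the density of the observed points, which jumps by the factor $e^{-\varepsilon}$. Each point in the affected window then carries information $\varepsilon^2$. A much larger shift is detected through the variance of the increments, and each point carries only $\varepsilon^2/2$. The estimation error $1/r_n$ passes the scale $n^{-1/2}$ when $|\varepsilon_n|\asymp n^{-1/4}$.

The theorem also covers growing time horizons. Suppose an OBM $Y$ with fixed starting point is observed with step $\Delta_n$, and $T_n=n\Delta_n\to\infty$. Then $\rho_0+T_n^{-1/2}(Y_{T_nt}-\rho_0)$ solves (1.1) with $x_n\to\rho_0$. We thus obtain convergence in law at rate $n\varepsilon_n^2/\sqrt{T_n}$, with $L>0$ almost surely.

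There are two restrictions. Unlike Brutsche, Hahn and Rohde (2026), we confine the levels to a compact set. We also do not claim that the logarithm in case (b) is optimal. Case (c) needs no such condition.

**Statistical consequences.** Calibration by the Poisson-type law fails for very small jumps. As $\varepsilon\to0$, its quantiles tend to those of $\zeta$ (Lemma 2.2), whereas the limit in the last regime is $2\zeta$. By the formula for the law of $\zeta$ in Yao (1987), a nominal coverage of $0.95$ then drops to about $0.84$.

The following interval is valid in all regimes. Write $\hat\lambda_n=(\hat\alpha_n,\hat\beta_n)$, $\hat\varepsilon_n=\varepsilon(\hat\lambda_n)$ and
$$\hat L_n=\hat\beta_n^2\,n^{1/4}\big(F_n(\hat\rho_n+n^{-1/4})-F_n(\hat\rho_n)\big),\qquad \hat s_n=\frac{n\hat\varepsilon_n^2\hat L_n}{\hat\alpha_n\hat\beta_n},\qquad \hat g_n=\frac{\sqrt n\,\hat\varepsilon_n^2\hat L_n}{\hat\beta_n}.$$
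Let $\Psi^{\mathrm P}_\varepsilon$ and $\Psi^{\mathrm G}_g$ be the distribution functions of $\arg\sup\ell^{\mathrm P}_\varepsilon$ and $\arg\sup\ell^{\mathrm G}_g$. Put $\hat\Psi_n=\Psi^{\mathrm P}_{\hat\varepsilon_n}$ if $|\hat\varepsilon_n|>n^{-1/8}$, and $\hat\Psi_n=\Psi^{\mathrm G}_{\hat g_n}$ otherwise.

**Corollary 1.2.** *Let $\tau\in(0,1)$. Under the assumptions of Theorem 1.1, even if $\gamma_n$ does not converge, the interval*
$$\big\{\rho:\ \tau/2\le\hat\Psi_n\big(\hat s_n(\hat\rho_n-\rho)\big)\le1-\tau/2\big\}$$
*contains $\rho_0$ with $\mathbb P_+$-probability tending to $1-\tau$.*

The next bound shows that neither the rate nor the condition $r_n\to\infty$ can be improved.

**Proposition 1.3.** *There is $C=C(\Lambda)$ such that for all $n$, all $\lambda\in\Theta$, all starting points and thresholds $\rho_0,\rho_1$, every estimator $\check\rho$ and every event $A$ determined by the observations,*
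$$\sum_{i=0}^1\mathbb P_{\lambda,\rho_i}\Big(A\cap\big\{|\check\rho-\rho_i|\ge\tfrac12|\rho_1-\rho_0|\big\}\Big)\ \ge\ \mathbb P_{\lambda,\rho_0}(A)-C\sqrt{n\,\varepsilon(\lambda)^2\,|\rho_1-\rho_0|}.$$

Here $A$ may be the event that the observations cross both thresholds by a fixed margin. If $r_n$ stays bounded, no estimator is consistent on this event at two sufficiently close thresholds, even with known levels.

**Overview of the proof.** As in Brutsche and Rohde (2026), we first establish the rate and then the limit of the local likelihood.

**Proposition 1.4.** *Under the assumptions of Theorem 1.1, the following holds with respect to $\mathbb P_+$. For every $R>0$, with probability tending to one, a maximizer exists and the search set for $\rho$ contains $[\rho_0-R/r_n,\rho_0+R/r_n]$. Moreover,*
$$\sqrt n\,|\hat\lambda_n-\lambda_n|+r_n|\hat\rho_n-\rho_0|=O_{\mathbb P_+}(1).$$

For the second step, put
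$$Z_n(\lambda,z)=\mathcal L_n(\lambda,\rho_0+z/r_n)-\mathcal L_n(\lambda,\rho_0),\qquad Z_n=Z_n(\lambda_n,\cdot),\qquad Z(z)=\ell\Big(\frac{zL}{\alpha_0\beta_0}\Big).$$

**Proposition 1.5.** *Assume (1.2) and let $R>0$. Then $Z_n\to Z$ $\mathcal F$-stably in the Skorohod space $\mathcal D([-R,R])$. If $\hat\lambda_n\in\Theta$ and $\sqrt n|\hat\lambda_n-\lambda_n|=O_{\mathbb P_+}(1)$, then in $\mathbb P_+$-probability*
$$\frac{\varepsilon(\hat\lambda_n)}{\varepsilon_n}\to1,\qquad \sup_{|z|\le R}\Big|\frac{\varepsilon_n}{\varepsilon(\hat\lambda_n)}Z_n(\hat\lambda_n,z)-Z_n(z)\Big|\to0.$$

This is a statement about likelihood ratios. The transition at $n^{-1/4}$ is therefore a property of the experiment and not just of the MLE.

Both propositions need estimates with the correct dependence on $\varepsilon$. These come from Lemma 3.1, which replaces the nine regimes of Brutsche and Rohde by one identity: the log-likelihood ratio is $\varepsilon$ times the difference of two monotone functions of the threshold. We keep their decomposition into martingale and drift. We bound the drift by conditional Hellinger distances, in the tradition of Ibragimov and Has'minskii (1981) and van de Geer (2000).

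Section 2 deduces Theorem 1.1 from the two propositions. Section 3 develops the properties of the likelihood. Sections 4 and 5 prove Propositions 1.4 and 1.5. Appendix A contains the occupation estimates, and Appendix B proves the statistical consequences.

Throughout, $c$ and $C$ are positive constants that depend only on $\Lambda$, unless stated otherwise. We write $\psi(s)=e^s-1-s$.

## 2. Proof of Theorem 1.1

**Preliminaries on stable convergence.** Let $(\mathcal F_t)_{t\le1}$ be the augmented filtration of $W$, so that $\mathcal F=\mathcal F_1$. Convergence is $\mathcal F$-stable if it holds in law under $\mathbb P(\cdot\mid A)$ for every $A\in\mathcal F$ of positive probability. If $Y_n\to Y$ stably and $U_n\to U$ in probability with $U$ being $\mathcal F$-measurable, then $(U_n,Y_n)\to(U,Y)$ stably (Häusler and Luschgy, 2015, Theorems 3.17 and 3.18).

We use the following form of the argmax theorem.

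**Lemma 2.1.** *Let $Y_n$ and $Y$ be càdlàg processes on $\mathbb R$, with $Y_n\to Y$ in law in $\mathcal D([-R,R])$ for every $R$. Suppose that $Y$ has no fixed discontinuities, tends to $-\infty$ as $|z|\to\infty$, and has a unique argsup $\hat z$. If $(\hat z_n)$ is tight and $\mathbb P(Y_n^*(\hat z_n)\ge\sup_{[-R,R]}Y_n)\to1$ for every $R$, then $\hat z_n\to\hat z$ in law.*

*Proof.* Let $|t|<R$. Outside an event of vanishing probability, $-R<\hat z_n<t$ implies $\sup_{[-R,t]}Y_n\ge\sup_{[t,R]}Y_n$. Both suprema are almost surely continuous at $Y$. Hence
$$\limsup_n\mathbb P(\hat z_n<t)\le\mathbb P\Big(\sup_{[-R,t]}Y\ge\sup_{[t,R]}Y\Big)+\limsup_n\mathbb P(|\hat z_n|\ge R).$$
Letting $R\to\infty$ gives $\limsup_n\mathbb P(\hat z_n<t)\le\mathbb P(\hat z\le t)$. In the same way, $\limsup_n\mathbb P(\hat z_n>t)\le\mathbb P(\hat z\ge t)$. ∎

**Lemma 2.2.** *Let $0<|\varepsilon|\le4\log\Lambda$ and $g\in[0,\infty]$. Almost surely, $\ell^{\mathrm P}_\varepsilon$ and $\ell^{\mathrm G}_g$ tend to $-\infty$ and have a unique argsup. The functions $\Psi^{\mathrm P}_\varepsilon$ and $\Psi^{\mathrm G}_g$ are continuous. With $\Psi_0^{\mathrm P}:=\Psi^{\mathrm G}_\infty$, the maps $\varepsilon\mapsto\Psi^{\mathrm P}_\varepsilon$ and $g\mapsto\Psi^{\mathrm G}_g$ are continuous in the supremum norm.*

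*Proof.* For $\pm z>0$, the variable $\ell^{\mathrm P}_\varepsilon(z)$ has mean $-|z|\varepsilon^{-2}e^{\mp\varepsilon/2}\psi(\pm\varepsilon)$ and variance $|z|e^{\mp\varepsilon/2}$. By Lemma 3.3, $c|z|\le V_g(z)\le C|z|$. So all the processes have mean at most $-c|z|$.

The centered processes have expected supremum at most $C\sqrt R$ on $[-R,R]$, by Doob's inequality and the Sudakov–Fernique inequality, respectively. The supremum of each process over $2^j\le|z|\le2^{j+1}$ therefore exceeds $-c2^{j-1}$ with probability at most $C2^{-j/2}$. This proves divergence to $-\infty$. It also shows that the maximizers are tight, uniformly in $\varepsilon$ and $g$.

The process $\ell^{\mathrm P}_\varepsilon$ is strictly monotone between jumps, so every maximizer is a Poisson point. The values of $(\ell^{\mathrm P}_\varepsilon)^*$ at two such points differ by an element of $\varepsilon\mathbb Z$ plus a fixed nonzero multiple of their distance. This difference is almost surely nonzero. Since a fixed $z$ is almost surely not a Poisson point, $\Psi^{\mathrm P}_\varepsilon$ is continuous.

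A continuous Gaussian process on $\mathbb R$ with nondegenerate increments has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Weight the probability by $\exp\ell^{\mathrm G}_g(t)$, which has mean one. The process $\ell^{\mathrm G}_g(t+\cdot)-\ell^{\mathrm G}_g(t)$ keeps its covariance, and its mean at $z$ becomes
$$-\tfrac12V_g(t+z)+\tfrac12V_g(t)+\tfrac12\big(V_g(t+z)-V_g(t)-V_g(z)\big)=-\tfrac12V_g(z).$$
It then has the law of $\ell^{\mathrm G}_g$. Thus $\Psi^{\mathrm G}_g$ has an atom at $t$ if and only if it has one at $0$. It cannot have an atom at every point, so it has none.

The law of $\ell^{\mathrm G}_g$ on compact intervals is weakly continuous in $g$, by Lemma 3.3 and Kolmogorov's tightness criterion. The law of $\ell^{\mathrm P}_\varepsilon$ is weakly continuous in $\varepsilon\neq0$. As $\varepsilon\to0$, it tends to that of $\ell^{\mathrm G}_\infty$ by the functional central limit theorem for the Poisson process, as in Dachian (2010). Lemma 2.1 and Pólya's theorem complete the proof. ∎

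*Proof of Theorem 1.1.* Work under $\mathbb P(\cdot\mid A)$, where $A\in\mathcal F$ and $A\subset\{L>0\}$. Put
$$\hat z_n=r_n(\hat\rho_n-\rho_0),\qquad Y_n=\frac{\varepsilon_n}{\varepsilon(\hat\lambda_n)}Z_n(\hat\lambda_n,\cdot),$$
with $Y_n=0$ if $\varepsilon(\hat\lambda_n)=0$. By Propositions 1.4 and 1.5, $\hat z_n$ is tight and $Y_n\to Z$ in law on compact intervals. The factor $\varepsilon_n/\varepsilon(\hat\lambda_n)$ is positive with probability tending to one, so $\hat z_n$ has the maximizing property in Lemma 2.1. By Lemma 2.2, applied conditionally on $\mathcal F$, the process $Z$ satisfies the other assumptions. Hence
$$\hat z_n\to\arg\sup Z=\frac{\alpha_0\beta_0}{L}\arg\sup\ell$$
in law. As $A$ was arbitrary, the convergence is stable on $\{L>0\}$, and we may multiply by $L/(\alpha_0\beta_0)$. On $\{L=0\}$ both sides of the theorem vanish. ∎

## 3. The log-likelihood ratio and its basic properties

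Write $\sigma_\lambda=\sigma_{\lambda,0}$ and
$$\tilde x=\frac{x}{\sigma_\lambda(x)},\qquad d=|\tilde x|+|\tilde y|,\qquad D=|y-x|,\qquad \kappa=\frac{\alpha-\beta}{\alpha+\beta},\qquad \mu=\frac{2\alpha\beta}{\alpha+\beta}.$$
Let $\varphi_t$ be the $\mathcal N(0,t)$ density and $\operatorname{sgn}(0)=-1$. The transition density of Keilson and Wellner (1978), in the version (3.1) of Brutsche and Rohde (2026), is
$$p_t^{\lambda,0}(x,y)=\frac{\varphi_t(\tilde y-\tilde x)+\kappa\operatorname{sgn}(y)\,\varphi_t(d)}{\sigma_\lambda(y)},\qquad p_t^{\lambda,\rho}(x,y)=p_t^{\lambda,0}(x-\rho,y-\rho).\tag{3.1}$$

We work with the rescaled process $\xi_t=\sqrt n(X^n_{t/n}-\rho_0)$, $0\le t\le n$. It is an OBM with levels $\lambda_n$ and threshold $0$. Put $p_{\lambda,u}=p_1^{\lambda,u}$, $D_k=|\xi_k-\xi_{k-1}|$ and $\mathbb E_{k-1}=\mathbb E[\,\cdot\mid\mathcal F_{(k-1)/n}]$. Then
$$\ell_n(\lambda,u):=\sum_{k=1}^n\log\frac{p_{\lambda,u}}{p_{\lambda_n,0}}(\xi_{k-1},\xi_k)=\mathcal L_n(\lambda,\rho_0+u/\sqrt n)-\mathcal L_n(\lambda_n,\rho_0),$$
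and $Z_n(z)=\ell_n(\lambda_n,z/\gamma_n)$. Inside sums over $k$, functions of $(x,y)$ are evaluated at $(\xi_{k-1},\xi_k)$.

The map $x\mapsto\tilde x$ is bi-Lipschitz, $|\kappa|\le1-c$ on $\Theta$, and $\varphi(d)=\varphi(\tilde y-\tilde x)\exp(-2(xy)^+/\sigma_\lambda(y)^2)$. Consequently, uniformly in $\lambda\in\Theta$ and $u\in\mathbb R$,
$$ce^{-CD^2}\le p_{\lambda,u}\le\bar p:=Ce^{-cD^2},\qquad |\nabla_\lambda\log p_{\lambda,u}|+|\nabla^2_\lambda\log p_{\lambda,u}|\le C(1+D^2),\tag{3.2}$$
$$p_t^{\lambda,0}\le Ct^{-1/2},\qquad|\partial_tp_t^{\lambda,0}|\le Ct^{-3/2}.\tag{3.3}$$
Also, $p_{\lambda,0}(x,y)/\sigma_\lambda(x)^2$ is symmetric in $(x,y)$.

Let $c_\lambda=2\tanh(\varepsilon(\lambda)/4)/\varepsilon(\lambda)$, with $c_\lambda=1/2$ on the diagonal. Define
$$K_\lambda(x,y)=\frac{c_\lambda\,d}{\mu+\sigma_\lambda(y)\big(e^{2(xy)^+/\sigma_\lambda(y)^2}-1\big)},\qquad G_\lambda(I)=\mathbf 1_I(y)-\int_IK_\lambda(x-w,y-w)\,dw$$
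for Borel sets $I$. We abbreviate $G_\lambda(u)=G_\lambda((0,u])$ for $u\ge0$ and $G_\lambda(u)=-G_\lambda((u,0])$ for $u<0$.

**Lemma 3.1.** *For all $\lambda\in\Theta$ and $u\in\mathbb R$,*
$$\log\frac{p_{\lambda,u}}{p_{\lambda,0}}=\varepsilon(\lambda)\,G_\lambda(u),\qquad K_\lambda\,p_{\lambda,0}=\frac{c_\lambda\,d\,\varphi(d)}{\sigma_\lambda(y)^2}.$$

*Proof.* Fix $x,y$ and put $q(u)=\sigma_{\lambda,u}(y)^2p_{\lambda,u}(x,y)$. In this proof, compute $\tilde x,\tilde y,d$ from $(x-u,y-u)$. Since $\beta(1+\kappa)=\alpha(1-\kappa)=\mu$,
$$q(u)=\sigma_{\lambda,u}(y)\big[\varphi(\tilde y-\tilde x)-\varphi(d)\big]+\mu\varphi(d).$$
The bracket vanishes when $u$ lies between $x$ and $y$, so $q$ is continuous.

For $u$ below, between and above the two points, $q(u)$ is a constant plus $\beta\kappa\varphi(d)$, $\mu\varphi(d)$ and $-\alpha\kappa\varphi(d)$, respectively. The corresponding values of $\partial_ud$ are $-2/\beta$, $1/\alpha-1/\beta$ and $2/\alpha$. In all three cases,
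$$q'(u)=2\kappa\,d\,\varphi(d).$$
The displayed formula for $q$ shows that $q(u)/\varphi(d)$ is the denominator of $K_\lambda(x-u,y-u)$. This gives the second identity. Since $2\kappa=-\varepsilon(\lambda)c_\lambda$, it also gives $q'/q=-\varepsilon(\lambda)K_\lambda(x-u,y-u)$. Finally, $u\mapsto-\log\sigma_{\lambda,u}(y)^2$ is constant except for a jump of size $\varepsilon(\lambda)$ at $u=y$. ∎

The denominator of $K_\lambda$ is comparable to $\exp(2(xy)^+/\sigma_\lambda(y)^2)$. Therefore
$$K_\lambda\ge c(|x|+|y|)e^{-C(xy)^+},\qquad K_\lambda+|\nabla_\lambda K_\lambda|\le\bar K:=C(|x|+|y|)e^{-c(xy)^+}.\tag{3.4}$$
Put
$$\bar S_I=\int_I\bar K(x-w,y-w)\,dw,\qquad T_I=\mathbf 1_I(y)+\bar S_I,\qquad \omega_I(x)=\int_Ie^{-a(x-w)^2}dw,$$
where $a=a(\Lambda)>0$ is chosen in the next proof. Note that $|G_\lambda(I)|\le T_I$. For intervals $I$,
$$\|\omega_I\|_1\le C|I|,\qquad \omega_I(x)\le C(|I|\wedge1)e^{-c\operatorname{dist}(x,I)^2}.\tag{3.5}$$

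**Lemma 3.2.** *We have $\bar K\le C(1+D)$ and $T_I\le C(1+D^2)$. For $m=1,\dots,4$,*
$$\int\bar S_I^m\,\bar p\,dy\le C\omega_I(x)^m,\qquad\int T_I^m(1+D^2)^{4-m}\,\bar p\,dy\le C\omega_I(x).$$
*If $|x|,|y|\le v-\sqrt n$ and $I=\{|w|>v\}$, then $T_I(x,y)+\omega_I(x)\le Ce^{-cn}$.*

*Proof.* With $s=|x|+|y|$ we have $s^2=D^2+4(xy)^+$, which gives the bound on $\bar K$. For $w$ between $x$ and $y$, $\bar K(x-w,y-w)=CD$. For the other $w$, the factor $|x-w|+|y-w|$ is the absolute value of the derivative of $(x-w)(y-w)$, so $\bar K$ can be integrated explicitly. This proves the bound on $T_I$ and the last assertion.

Write $\bar p=Ce^{-5bD^2}$, and choose $a$ with $2a\le\min(b,c/4)$, where $c$ is the constant in $\bar K$. Then
$$\bar Ke^{-bD^2}\le Cse^{-2as^2}\le Ce^{-ax^2}.$$
Hence $\bar S_I\le Ce^{bD^2}\omega_I(x)$, and the first integral bound follows. Together with $(1+D^2)^3\bar p\le Ce^{-aD^2}$, this gives the second bound for $m=1$. The other $m$ follow from $T_I\le C(1+D^2)$. ∎

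For $\lambda=(1,1)$ we have $K_\lambda=\frac12(|x|+|y|)e^{-2(xy)^+}$. Thus $V(u)$ is the squared norm of $G(u):=G_{(1,1)}(u)$ in $L^2(\varphi(y-x)\,dx\,dy)$. By translation invariance and scaling,
$$\iint\big(G_{(\sigma,\sigma)}(u)-G_{(\sigma,\sigma)}(v)\big)^2p_{(\sigma,\sigma),0}\,dx\,dy=\sigma V\Big(\frac{u-v}{\sigma}\Big).\tag{3.6}$$
In particular, $V$ is the increment variance of a Gaussian process.

**Lemma 3.3.** *The function $V$ is continuous, and positive away from zero. Moreover, $V(u)/|u|\to1$ as $u\to0$, and $V(u)/|u|\to1/2$ as $|u|\to\infty$. Consequently, $c|z|\le V_g(z)\le C|z|$, and $V_g(z)$ is continuous in $g\in[0,\infty]$.*

*Proof.* Let $I=(0,u]$ with $u>0$. Lemma 3.2 gives $V(u)\le Cu$, and (3.6) then gives continuity. Positivity holds because $G(I)<0$ for $y\notin I$.

The squared norm of $\mathbf 1_I(y)$ is $u$, while that of $\bar S_I$ is at most $C\|\omega_I\|_2^2\le Cu^2$. This proves the limit at zero.

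For the limit at infinity, put $f(x)=\int G(I)^2\varphi(y-x)\,dy$. Explicit integration gives $G(\mathbb R)=(1-D^2)/2$, whose second moment under $\varphi(y-x)\,dy$ is $1/2$. Since $G(I)=G(\mathbb R)-G(I^c)$, Lemma 3.2 gives
$$f\le C\omega_I,\qquad |f^{1/2}-2^{-1/2}|^2\le C\omega_{I^c}.$$
Integrating the first bound over $I^c$ and the square root of the second over $I$ yields $V(u)=u/2+O(1)$. ∎

Next we need occupation estimates that are uniform in the levels. They are versions of results in Jacod (1998), Lejay and Pigato (2018) and the supplement of Brutsche and Rohde (2026). The proof is in Appendix A.

Let $L_n=L_1^{\rho_0}(X^n)$ and $F(r)=\int_0^1\mathbf 1\{X_t\le r\}\,dt$. The function $F$ is continuous. On $\{L>0\}$ it is strictly increasing near $\rho_0$, because local time is continuous in the level.

**Lemma 3.4.**

*(i) In probability, $\sup_r|F_n(r)-F(r)|\to0$ and $L_n\to L$. For all $\eta>0$,*
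$$\mathbb E\sup_{|y-\rho_0|\le\eta}|L_1^y(X^n)-L_n|\le C\sqrt\eta.$$

*(ii) For measurable $f\ge0$ and $m\le4$,*
$$\Big\|\sum_{k=0}^nf(\xi_k)\Big\|_{L^m(\mathbb P)}\le C\big(\sqrt n\|f\|_1+\|f\|_\infty\big).$$

*(iii) If $|f|\le\omega_{[-v,v]}$, then*
$$\mathbb E\Big|\frac1{\sqrt n}\sum_{k=1}^nf(\xi_{k-1})-L_n\int\frac{f(x)}{\sigma_{\lambda_n}(x)^2}\,dx\Big|\le Cv(1+v)^{1/2}n^{-1/4}.$$

The last result of this section controls the martingales
$$\tilde M_n(\lambda,I)=\sum_{k=1}^n\big(G_\lambda(I)-\mathbb E_{k-1}G_\lambda(I)\big),\qquad M_n^Q(I)=\sum_{k=1}^n\mathbf 1_I(\xi_{k-1})\big(D_k^2-\mathbb E_{k-1}D_k^2\big),$$
where $I$ ranges over left-open, right-closed intervals.

**Lemma 3.5.** *For every bounded interval $J$,*
$$\mathbb E\sup_{\lambda\in\Theta,\ I\subset J}\big(|\tilde M_n(\lambda,I)|+|M_n^Q(I)|\big)^4\le C(1+n|J|^2).$$
*The same supremum over all $I\subset\mathbb R$ is $O_{\mathbb P}(\sqrt n)$.*

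*Proof.* We may assume $|J|\ge n^{-1/2}$. We use dyadic chaining in the following form. Let $Y$ be an additive interval function with values in a normed space. Suppose that $\mathbb E\|Y(I)\|^4\le Cn|I|^2$ for the dyadic subintervals of $J$ up to generation $m$. Then the maximum of $\|Y(I)\|$ over intervals with endpoints in that generation has $L^4$-norm at most
$$2\sum_{j\ge0}\big(2^j\,Cn\,4^{-j}|J|^2\big)^{1/4}\le C(n|J|^2)^{1/4}.$$

*The integral part of $G_\lambda$.* Let $Y(\lambda,I)$ be its centered sum. Rosenthal's martingale inequality and Lemmas 3.2 and 3.4(ii) give, for every $I$,
$$\mathbb E|Y(\lambda,I)|^4+\mathbb E|\nabla_\lambda Y(\lambda,I)|^4\le C\,\mathbb E\Big(\sum_k\omega_I(\xi_{k-1})^2\Big)^2\le Cn|I|^2.$$
By the Sobolev embedding $W^{1,4}(\Theta)\subset C(\Theta)$, the same bound holds for $\mathbb E\sup_\lambda|Y(\lambda,I)|^4$. Chaining through all generations and continuity in the endpoints settle this part.

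*The counting part.* Put $\nu(I)=\sum_k\mathbb E_{k-1}\mathbf 1_I(\xi_k)$ and $Y(I)=\sum_k\mathbf 1_I(\xi_k)-\nu(I)$. For $|I|\ge n^{-1/2}$, the same inequalities give
$$\mathbb E|Y(I)|^4\le C(n|I|^2+\sqrt n|I|)\le Cn|I|^2.$$
Chain down to the generation whose cells have length in $[n^{-1/2},2n^{-1/2})$. If $I'$ lies in such a cell $I$, monotonicity gives $|Y(I')|\le|Y(I)|+\nu(I)$. The right side has fourth moment at most $C$. There are at most $\sqrt n|J|\le n|J|^2$ cells, so the bound follows.

The argument for $M_n^Q$ is identical, with $\mathbf 1_I$ in place of $\omega_I$.

Finally, $\max_k|\xi_k|=O_{\mathbb P}(\sqrt n)$. Take $J=[-\Gamma\sqrt n,\Gamma\sqrt n]$ with $\Gamma$ large. On $\{\max_k|\xi_k|\le(\Gamma-1)\sqrt n\}$, the complement of $J$ contributes at most $Cne^{-cn}$ by Lemma 3.2. ∎

## 4. Proof of Proposition 1.4

Define the conditional Hellinger distances
$$h_x(\lambda,u;\lambda',u')^2=\int\big(p_{\lambda,u}^{1/2}-p_{\lambda',u'}^{1/2}\big)^2(x,y)\,dy,\qquad H_n(\lambda,u)^2=\sum_{k=1}^nh_{\xi_{k-1}}(\lambda,u;\lambda_n,0)^2.$$
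Let $M_n(\lambda,u)$ be the martingale part of $\ell_n(\lambda,u)$, obtained by centering each summand conditionally. The inequality $\log s\le2(\sqrt s-1)$ gives
$$\ell_n(\lambda,u)\le M_n(\lambda,u)-H_n(\lambda,u)^2.\tag{4.1}$$

**Lemma 4.1.** *Let $\lambda,\lambda'\in\Theta$.*

*(i) For all $x$ and $u$, $h_x(\lambda,u;\lambda',u)\le C|\lambda-\lambda'|$.*

*(ii) If $|x|\ge n^{1/4}$ and $|x-u|\ge n^{1/4}$, then*
$$h_x(\lambda,u;\lambda',0)\ge c|\sigma_{\lambda,u}(x)-\sigma_{\lambda',0}(x)|-Ce^{-c\sqrt n}.$$

*(iii) If $x$ has the sign of $u$ and $|x|\le|u|\vee1$, then*
$$h_x(\lambda,u;\lambda,0)^2\ge c\,\varepsilon(\lambda)^2(|u|\wedge1).$$

*Proof.* Part (i) follows from (3.2) by differentiating $p_{\lambda,u}^{1/2}$ in $\lambda$.

For (ii), note that an OBM is a multiple of Brownian motion until it reaches its threshold. So $p_{\lambda,u}(x,\cdot)$ is within total variation distance $Ce^{-c(x-u)^2}$ of $\mathcal N(x,\sigma_{\lambda,u}(x)^2)$. The same holds for $p_{\lambda',0}$. The Hellinger distance of the two normal laws is at least $c$ times the difference of their standard deviations.

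For (iii), we may assume $u>0$ by reflection. Fix a large $R_0\ge2$ and a small $u_0\le1$. On $\{D\le R_0+2\}$, the function $G_\lambda(u)$ is bounded and $p_{\lambda,0}\ge c$. By Lemma 3.1,
$$h_x^2\ge c\,\varepsilon(\lambda)^2\int_{D\le R_0+2}G_\lambda(u)^2\,dy.$$
There are three cases.

- If $u\le u_0$, take $y\in(0,u]$. Then $G_\lambda(u)\ge1-Cu\ge1/2$.
- If $u>u_0$ and $x\le R_0$, take $y\in[-2,-1]$. Then $-G_\lambda(u)\ge\int_0^{u_0}K_\lambda(x-w,y-w)\,dw\ge c$ by (3.4).
- If $x>R_0$, take $y\in(x-R_0,x-R_0+1]$. Then $[y,x]\subset(0,u]$, and (3.4) gives $-G_\lambda(u)\ge c(R_0-1)^2-1\ge1$.

The constant in the last case does not depend on $R_0$, so $R_0$ can be chosen as required. ∎

### 4.1. Excluding balanced thresholds outside a $1/r_n$-neighborhood

Call $u$ *$\eta$-balanced* if at least $\eta n$ of the points $\xi_0,\dots,\xi_{n-1}$ lie below $(u\wedge0)-n^{1/4}$, and at least $\eta n$ lie above $(u\vee0)+n^{1/4}$. We measure the distance of $(\lambda,u)$ from the truth by
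$$t=\sqrt n\,|\lambda-\lambda_n|,\qquad\bar z=\gamma_n(|u|\wedge\sqrt n)=(\gamma_n|u|)\wedge r_n.$$

**Lemma 4.2.** *For all $\delta,\eta>0$ there is $R$ such that, for large $n$, the following holds with $\mathbb P_+$-probability at least $1-\delta$. Whenever $t+\bar z>R$, and either $\lambda=\lambda_n$ or $u$ is $\eta$-balanced, we have $\ell_n(\lambda,u)\le-1$.*

*Proof.* *The drift.* Let $\theta>0$. Apply Lemma 3.4(iii) to multiples of the indicators of $[0,2^j]$, for $1\le2^j\le\theta\sqrt n$, and sum over $j$. This gives
$$\mathbb E\max_j\Big|\frac{\#\{k:\xi_{k-1}\in[0,2^j]\}}{2^j\sqrt n}-\frac{L_n}{\beta_n^2}\Big|\le C\sqrt\theta.$$
The same bound holds on the negative side, with $\alpha_n$ in place of $\beta_n$.

Choose $l>0$ with $\mathbb P_+(L<2l)$ small, and then choose $\theta$ small. Since $L_n\to L$, the following holds for large $n$ with $\mathbb P_+$-probability at least $1-\delta/2$: for all $v\ge1$, each of $[0,v]$ and $[-v,0]$ contains at least $c_\delta\sqrt n(v\wedge\sqrt n)$ of the points $\xi_{k-1}$. On this event, Lemma 4.1(iii) yields
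$$H_n(\lambda_n,u)^2\ge c_\delta\,\varepsilon_n^2\sqrt n\,(|u|\wedge\sqrt n)=c_\delta\bar z\qquad\text{for all }u.$$
By Lemma 4.1(i) and Minkowski's inequality, $H_n(\lambda,u)\ge H_n(\lambda_n,u)-Ct$. If $u$ is $\eta$-balanced, Lemma 4.1(ii) also gives $H_n(\lambda,u)\ge c\sqrt\eta\,t-o(1)$, where the remainder is deterministic. Combining these three bounds,
$$H_n(\lambda,u)^2\ge c_{\delta,\eta}(t^2+\bar z)-1\tag{4.2}$$
for all $(\lambda,u)$ under consideration.

*The martingale.* By Lemma 3.1, with $I_u$ the interval between $0$ and $u$,
$$|M_n(\lambda,u)|\le|M_n(\lambda,0)|+\big(|\varepsilon_n|+Ct/\sqrt n\big)\,|\tilde M_n(\lambda,I_u)|.$$
By (3.2), the first two $\lambda$-derivatives of $M_n(\lambda,0)$ have fourth moments at most $Cn^2$. The Sobolev embedding gives $\sup_\lambda|\nabla_\lambda M_n(\lambda,0)|=O_{\mathbb P}(\sqrt n)$. Since $M_n(\lambda_n,0)=0$, we obtain $|M_n(\lambda,0)|\le t\,O_{\mathbb P}(1)$ uniformly in $\lambda$.

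By Lemma 3.5, $\sup_{\lambda,u}|\tilde M_n(\lambda,I_u)|=O_{\mathbb P}(\sqrt n)$. The same lemma gives, for $j\ge0$,
$$\Big\|\sup_{\lambda,\ \gamma_n|u|\le2^j}|\varepsilon_n\tilde M_n(\lambda,I_u)|\Big\|_{L^4(\mathbb P)}\le C|\varepsilon_n|\big(1+4^j\varepsilon_n^{-4}\big)^{1/4}\le C2^{j/2}.$$
Sum these bounds with weights $2^{-3j/4}$. For $\gamma_n|u|>r_n$, use instead the global bound $|\varepsilon_n|O_{\mathbb P}(\sqrt n)=O_{\mathbb P}(r_n^{1/2})$. Altogether,
$$\sup_{\lambda,u}\frac{|M_n(\lambda,u)|}{1+t+\bar z^{3/4}}=O_{\mathbb P}(1).\tag{4.3}$$
The claim follows from (4.1), (4.2) and (4.3). ∎

We have $\ell_n(\lambda_n,0)=0$. The set $\{t+\bar z\le R\}$ is compact once $r_n>R$, and $\ell_n^*$ is upper semicontinuous. Lemma 4.2 therefore proves Proposition 1.4 in case (a). In the other two cases it remains to exclude unbalanced thresholds.

### 4.2. Excluding unbalanced thresholds

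*Case (c).* The Itô isometry and the probability of reaching the threshold in one step give
$$|\mathbb E_{k-1}D_k^2-\sigma_{\lambda_n}(\xi_{k-1})^2|\le Ce^{-c\xi_{k-1}^2}.$$
By Lemma 3.4(ii), these errors add up to $O_{\mathbb P}(\sqrt n)$. Put $\pi_n=F_n(\rho_0)$. Lemma 3.5, applied to $M_n^Q$, shows that uniformly in $r$,
$$Q_n(r)-F_n(r)Q_n(\infty)=(\alpha_n^2-\beta_n^2)\big(F_n(r)\wedge\pi_n-F_n(r)\pi_n\big)+O_{\mathbb P}(n^{-1/2}).$$
The function $f\mapsto f\wedge\pi_n-f\pi_n$ is nonnegative on $[0,1]$. It peaks at $\pi_n$, with slopes $1-\pi_n$ and $-\pi_n$. Therefore
$$\min(\pi_n,1-\pi_n)\,|\hat\pi_n-\pi_n|=O_{\mathbb P}(r_n^{-1/2}),$$
and $\hat\pi_n\to F(\rho_0)\in(0,1)$ in $\mathbb P_+$-probability.

By Lemma 3.4(i), the values of $F$ at the endpoints of $\mathcal R_n$ converge to $F(\rho_0)/2$ and $(1+F(\rho_0))/2$. So $\mathcal R_n$ contains $[\rho_0-R/r_n,\rho_0+R/r_n]$ with probability tending to one. Moreover, for small $\eta$ and outside an event of small probability, every threshold within distance $n^{-1/4}$ of $\mathcal R_n$ corresponds to an $\eta$-balanced $u$. Lemma 4.2 completes the proof in this case.

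*Case (b).* By Lemma 3.4(i), for small $\eta$ and $\theta$, all $|u|\le\theta\sqrt n$ are $\eta$-balanced outside an event of small $\mathbb P_+$-probability. It suffices to show that, for each fixed $\theta>0$,
$$\sup\{\ell_n(\lambda,u):\lambda\in\Theta,\ |u|\ge\theta\sqrt n\}\to-\infty\quad\text{in }\mathbb P_+\text{-probability}.\tag{4.4}$$
We have
$$\mathbb E_{k-1}(p_{\lambda,u}/p_{\lambda_n,0})^{1/2}=1-\tfrac12h^2\le e^{-h^2/2},\qquad h=h_{\xi_{k-1}}(\lambda,u;\lambda_n,0).$$
Hence $\mathbb E\exp\{\frac12(\ell_n+H_n^2)(\lambda,u)\}\le1$ for each $(\lambda,u)$. Take a grid in $\Theta\times[-n,n]$ with mesh at most $n^{-4}$ and at most $Cn^{13}$ points. With probability tending to one, $\ell_n+H_n^2\le28\log n$ on the whole grid.

Also with probability tending to one, $\max_k|\xi_k|\le n/2$, and by (3.3) no two of the $\xi_k$ are within $n^{-4}$ of each other. On this event, (3.2) and Lemmas 3.1 and 3.2 show that $\ell_n$ changes by at most $C$ when any $(\lambda,u)\in\Theta\times\mathbb R$ is moved to a nearest grid point. The supremum in (4.4) is therefore at most
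$$C+28\log n-\inf\{H_n(\lambda,u)^2:\lambda\in\Theta,\ |u|\ge\theta\sqrt n/2\}.$$
For such $u$, the function $\sigma_{\lambda,u}$ is constant on $\{|x|\le\theta\sqrt n/4\}$. Its value there differs from one of $\alpha_n,\beta_n$ by at least $c|\varepsilon_n|$. Let $m_n$ be the smaller of the two fractions of the points $\xi_{k-1}$ lying in $\pm(n^{1/4},\theta\sqrt n/4]$. Lemma 4.1(ii) gives $H_n\ge c\sqrt{m_nr_n}-o(1)$. By Lemma 3.4(i), $m_n$ has a positive limit in $\mathbb P_+$-probability. Since $r_n/\log n\to\infty$, (4.4) follows. ∎

## 5. Proof of Proposition 1.5

General stable limit theorems for discretized filtrations are given by Jacod (1997), Brutsche and Rohde (2026, Proposition H.1) and Brutsche (2026). Here the likelihood fluctuates only during a vanishing fraction of time, and a simpler criterion suffices. Its proof combines the classical method of conditional characteristic functions with Jacod's idea of asymptotic orthogonality to $W$.

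**Lemma 5.1.** *Let $\chi_{nk}$ be real, square-integrable and $\mathcal F_{k/n}$-measurable, and put $\Phi_{nk}=\mathbb E_{k-1}e^{i\chi_{nk}}$. Suppose that $\prod_{k\le n}\Phi_{nk}\to\Phi$ in probability, where $\Phi\ne0$ almost surely, and that*
$$\frac1{\sqrt n}\sum_{k=1}^n\mathbb E\big[(\mathbb E_{k-1}\chi_{nk}^2)^{1/2}\big]\to0.\tag{5.1}$$
*Then $\mathbb E[Y\exp(i\sum_k\chi_{nk})]\to\mathbb E[Y\Phi]$ for every bounded $\mathcal F$-measurable $Y$.*

*Proof.* Fix $\eta\in(0,1)$. Multiply $\chi_{nk}$ by the predictable indicator of $\{|\prod_{j\le k}\Phi_{nj}|\ge\eta\}$. For the modified array, $\mathcal E_{nk}=\prod_{j\le k}e^{i\chi_{nj}}/\Phi_{nj}$ is a martingale with mean one, bounded by $1/\eta$. It satisfies
$$\mathbb E_{k-1}|\mathcal E_{nk}-\mathcal E_{n,k-1}|^2\le\eta^{-2}\,\mathbb E_{k-1}\chi_{nk}^2.$$
Let $Y=y+\int_0^1\vartheta_t\,dW_t$ with $\vartheta$ bounded and predictable. By orthogonality of martingale increments and the conditional Cauchy–Schwarz inequality, $|\mathbb E[Y\mathcal E_{nn}]-\mathbb EY|$ is at most $\|\vartheta\|_\infty/\eta$ times the expression in (5.1). Such $Y$ are dense in $L^2(\mathcal F)$, so $\mathbb E[Y\mathcal E_{nn}]\to\mathbb EY$ for all $Y\in L^2(\mathcal F)$.

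On $\{|\Phi|>\eta\}$, the array is unmodified with probability tending to one. On that event, $\exp(i\sum_k\chi_{nk})-\Phi\mathcal E_{nn}\to0$ in probability. This proves the claim for $Y$ vanishing outside $\{|\Phi|>\eta\}$. Now let $\eta\to0$. ∎

Fix $R$, and put $I_n=[-R/\gamma_n,R/\gamma_n]$ and $\omega_n=\omega_{I_n}$. From now on, constants may also depend on $R$, on $\lambda_0$ and on the coefficients of the linear combinations below. Both arrays that we consider will satisfy
$$|\mathbb E_{k-1}\chi_{nk}|+\mathbb E_{k-1}\chi_{nk}^2\le C\varepsilon_n^2\,\omega_n(\xi_{k-1}).\tag{5.2}$$
By (3.5) and Lemma 3.4(ii), the expression in (5.1) is then at most
$$C|\varepsilon_n|\big(\gamma_n^{-1/2}+\gamma_n^{-1}\big)=C\big(n^{-1/4}+r_n^{-1/2}\big)\to0.$$
Moreover, $\max_k|\Phi_{nk}-1|\le Cn^{-1/2}$ and $\sum_k|\Phi_{nk}-1|=O_{\mathbb P}(1)$. Hence
$$\prod_k\Phi_{nk}=\exp\Big(\sum_k(\Phi_{nk}-1)\Big)+o_{\mathbb P}(1),$$
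and we only need to find the limit of the sum in the exponent. Whenever $|f_n|\le C\omega_n$, Lemma 3.4(i) and (iii) give
$$\varepsilon_n^2\sum_{k=1}^nf_n(\xi_{k-1})=L\,\gamma_n\int\frac{f_n(x)}{\sigma_{\lambda_n}(x)^2}\,dx+o_{\mathbb P}(1).\tag{5.3}$$
Indeed, the error in (iii), multiplied by $\gamma_n$, is at most $C(n^{-1/2}+r_n^{-1})^{1/2}$.

### 5.1. The Poisson limit

Let $\varepsilon_0\ne0$, so that $\gamma_n\asymp\sqrt n$. By Lemma 3.1, $Z_n=\varepsilon_n(N_n-S_n)$. Here $N_n(0)=0$, the increments of $N_n$ count the points $\gamma_n\xi_1,\dots,\gamma_n\xi_n$, and
$$S_n(z)=\sum_{k=1}^n\int_0^{z/\gamma_n}K_{\lambda_n}(\xi_{k-1}-w,\xi_k-w)\,dw.$$

Take disjoint intervals $J_j\subset[-R,R]$ and $\chi_{nk}=\sum_ja_j\mathbf 1_{J_j}(\gamma_n\xi_k)$. Then (5.2) holds, and
$$\Phi_{nk}-1=\sum_j(e^{ia_j}-1)f_{nj}(\xi_{k-1}),\qquad f_{nj}(x)=\int_{J_j/\gamma_n}p_{\lambda_n,0}(x,y)\,dy.$$
The symmetry of $p_{\lambda,0}(x,y)/\sigma_\lambda(x)^2$ gives $\gamma_n\int f_{nj}\sigma_{\lambda_n}^{-2}=\int_{J_j}\sigma_{\lambda_n}^{-2}$. By (5.3) and Lemma 5.1, the counts converge stably to those of a conditional Poisson process with intensity $L\varepsilon_0^{-2}\sigma_{\lambda_0}(z)^{-2}$. This is the process $z\mapsto N(zL/(\alpha_0\beta_0))$.

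For counting processes with unit jumps, convergence of the finite-dimensional distributions to such a process implies Skorohod convergence (Jacod and Shiryaev, 2003, Theorem VI.3.37). So $N_n$ converges stably in $\mathcal D([-R,R])$.

The martingale part of $S_n(z)$ has second moment at most $C\,\mathbb E\sum_k\omega_n(\xi_{k-1})^2\le C\sqrt n/\gamma_n^2\to0$. We apply (5.3) to its compensator. The shifts $w$ tend to zero, so dominated convergence gives
$$\varepsilon_0^2S_n(z)\to Lz\iint\frac{K_{\lambda_0}\,p_{\lambda_0,0}}{\sigma_{\lambda_0}(x)^2}\,dx\,dy$$
in probability. By Lemma 3.1, the double integral equals
$$c_{\lambda_0}\Big(\frac1{\alpha_0}+\frac1{\beta_0}\Big)^2\int_0^\infty s^2\varphi(s)\,ds=\frac{\alpha_0^{-2}-\beta_0^{-2}}{\varepsilon_0}=\frac{2\sinh(\varepsilon_0/2)}{\varepsilon_0\alpha_0\beta_0}.$$
As $S_n$ is increasing, the convergence is uniform on $[-R,R]$. Hence $Z_n\to Z$ stably.

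### 5.2. The Gaussian limits

Let $\varepsilon_0=0$, and put $\sigma=\alpha_0=\beta_0$ and $G^n(z)=G_{\lambda_n}(z/\gamma_n)$.

*Finite-dimensional distributions.* Take $z_j\in[-R,R]$ and $\chi_{nk}=\varepsilon_n\sum_ja_jG^n(z_j)$. By Lemma 3.1,
$$\mathbb E_{k-1}e^{\varepsilon_nG^n(z)}=1,\qquad \big(1+e^{\varepsilon_nG^n(z)}\big)p_{\lambda_n,0}\le2\bar p.$$
The inequality $|\psi(s)-s^2/2|\le|s|^3(1+e^s)$ and Lemma 3.2 therefore give
$$\mathbb E_{k-1}[\varepsilon_nG^n(z)]=-\tfrac12\varepsilon_n^2\,\mathbb E_{k-1}G^n(z)^2+O\big(|\varepsilon_n|^3\omega_n(\xi_{k-1})\big).$$
Lemma 3.2 also gives $\mathbb E_{k-1}|\chi_{nk}|^m\le C|\varepsilon_n|^m\omega_n(\xi_{k-1})$ for $m=2,3$. So (5.2) holds, and
$$\sum_k(\Phi_{nk}-1)=-\frac i2\sum_ja_jv_n(z_j,z_j)-\frac12\sum_{j,l}a_ja_lv_n(z_j,z_l)+O_{\mathbb P}(|\varepsilon_n|),$$
where $v_n(z,z')=\varepsilon_n^2\sum_k\mathbb E_{k-1}[G^n(z)G^n(z')]$. By (5.3),
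$$v_n(z,z')=L\gamma_n\iint G^n(z)G^n(z')\,\frac{p_{\lambda_n,0}}{\sigma_{\lambda_n}(x)^2}\,dx\,dy+o_{\mathbb P}(1).$$
By (3.2), (3.4) and Lemma 3.2, the $\lambda$-gradient of the integrand has integral at most $C\|\omega_n\|_1\le C/\gamma_n$. We may thus replace $\lambda_n$ by $\lambda_0=(\sigma,\sigma)$. Then (3.6) and Lemma 3.3 yield
$$v_n(z,z)+v_n(z',z')-2v_n(z,z')=\frac{L\gamma_n}{\sigma}V\Big(\frac{z-z'}{\sigma\gamma_n}\Big)+o_{\mathbb P}(1)\ \longrightarrow\ V_g\Big(\frac{(z-z')L}{\sigma^2}\Big).$$
Here $g=\gamma L/\sigma$, and the limit is $0$ on $\{L=0\}$. Since $v_n(0,\cdot)=0$, this identifies the limiting means and covariances as those of $Z$ given $\mathcal F$. Lemma 5.1 gives stable convergence of the finite-dimensional distributions.

*Tightness.* Consider first the martingale part of $Z_n$. By Lemma 3.5, its oscillation over an interval of length $\delta$ has fourth moment at most
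$$C\varepsilon_n^4(1+n\delta^2/\gamma_n^2)=C(\varepsilon_n^4+\delta^2).$$
Summing over $O(1/\delta)$ intervals shows that it is $C$-tight.

The drift is $B_n(z)=-\sum_k\mathbb E_{k-1}\psi(\varepsilon_nG^n(z))$. We have
$$|\psi(s)-\psi(s')|\le|s-s'|\,(|s|+|s'|)\,(1+e^s+e^{s'}),\qquad |G^n(z)|\le C(1+D^2).$$
For $z<z'$, Lemma 3.2 thus gives
$$|B_n(z)-B_n(z')|\le C\varepsilon_n^2\sum_k\omega_{(z/\gamma_n,\,z'/\gamma_n]}(\xi_{k-1}).$$
By Lemma 3.4(ii), the right side has $L^2$-norm at most $C|z-z'|$. Kolmogorov's criterion shows that $B_n$ is tight. Tightness persists under conditioning on any event of positive probability, so $Z_n\to Z$ stably in $\mathcal D([-R,R])$.

### 5.3. Estimated levels

The function $\varepsilon(\cdot)$ is Lipschitz on $\Theta$, so $\varepsilon(\hat\lambda_n)/\varepsilon_n=1+O_{\mathbb P_+}(r_n^{-1/2})$. The counting part of $G_\lambda$ does not depend on $\lambda$. By Lemma 3.1 and (3.4),
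$$\sup_{|z|\le R}\Big|\frac{\varepsilon_n}{\varepsilon(\hat\lambda_n)}Z_n(\hat\lambda_n,z)-Z_n(z)\Big|\le|\varepsilon_n|\,|\hat\lambda_n-\lambda_n|\sum_{k=1}^n\bar S_{I_n}.$$
The sum has expectation at most $C\sqrt n/\gamma_n=C\varepsilon_n^{-2}$. The right side is therefore $O_{\mathbb P_+}(r_n^{-1/2})$. ∎

## Appendix A. Proof of Lemma 3.4

*Part (ii).* By (3.3),
$$\sup_x\mathbb E_x\sum_{k=0}^nf(\xi_k)\le\|f\|_\infty+C\sqrt n\|f\|_1.$$
Expand the $m$-th power, order the indices and apply the Markov property. This bounds the $m$-th moment by $m!$ times the $m$-th power of the right side. The same argument in continuous time gives
$$\mathbb E\Big(\int_0^1\mathbf 1_I(X^n_t)\,dt\Big)^2\le C|I|^2.\tag{A.1}$$

*Part (i).* We use the stability argument of Gyöngy and Krylov (1996). The triples $(X^n,X,W)$ are tight. Replace the diffusion coefficient by a uniformly bounded continuous function that equals $\sigma_{\lambda_0,\rho_0}$ outside $[\rho_0-\eta,\rho_0+\eta]$. By (A.1), this changes the stochastic integrals by $O(\sqrt\eta+|\lambda_n-\lambda_0|)$ in $L^2$.

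Hence, in every weak limit, the first two components solve (1.1) with the same parameter, Brownian motion and starting point. By pathwise uniqueness they coincide. So $X^n\to X$ uniformly in probability. Since $F$ is continuous, $F_n\to F$ uniformly in probability.

Tanaka's formula reads
$$L_1^y(X^n)=|X^n_1-y|-|x_n-y|-\int_0^1\operatorname{sgn}(X^n_t-y)\,\sigma_{\lambda_n,\rho_0}(X_t^n)\,dW_t.$$
For $y=\rho_0$, the integrands are bounded and converge in $dt\otimes\mathbb P$-measure, because $X$ spends no time at $\rho_0$. This gives $L_n\to L$.

Between two levels $y$ and $y'$, the first two terms change by at most $2\min(|y-y'|,|X_1^n-x_n|)$. The Burkholder–Davis–Gundy inequality and (A.1) thus give
$$\mathbb E|L_1^y(X^n)-L_1^{y'}(X^n)|^4\le C|y-y'|^2.$$
Dyadic chaining proves the last claim of (i).

*Part (iii).* Put $Y_k=f(\xi_{k-1})-\int_{k-1}^kf(\xi_t)\,dt$, so that $|Y_k|\le2\|f\|_\infty$. For $l\ge k+2$, the second bound in (3.3) gives
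$$|\mathbb E_kY_l|\le C\|f\|_1(l-k-1)^{-3/2}.$$
These bounds are summable in $l$. As $\|f\|_1+\|f\|_\infty\le Cv$,
$$\mathbb E\Big(\sum_kY_k\Big)^2\le Cv\sum_k\mathbb E|Y_k|\le Cv^2\sqrt n.$$
By the occupation times formula,
$$\frac1{\sqrt n}\int_0^nf(\xi_t)\,dt=\int\frac{f(x)}{\sigma_{\lambda_n}(x)^2}\,L_1^{\rho_0+x/\sqrt n}(X^n)\,dx.$$
By (i), replacing the local time by $L_n$ costs at most
$$Cn^{-1/4}\int\omega_{[-v,v]}(x)|x|^{1/2}dx\le Cv(1+v)^{1/2}n^{-1/4}$$
in $L^1$. ∎

## Appendix B. Proofs of the statistical consequences

*Proof of Corollary 1.2.* By passing to subsequences we may assume (1.2). All limits in this proof are under $\mathbb P_+$.

With probability tending to one, $X^n$ oscillates by less than $n^{-1/3}$ on each sampling interval. Then $F_n(\hat\rho_n+n^{-1/4})-F_n(\hat\rho_n)$ lies between the occupation times of two intervals. They are obtained by shrinking and by enlarging $(\hat\rho_n,\hat\rho_n+n^{-1/4}]$ by $n^{-1/3}$ at both ends.

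The occupation density is $L_1^y(X^n)/\sigma_{\lambda_n,\rho_0}(y)^2$. Its numerator converges to $L$ uniformly on these intervals, by Lemma 3.4(i) and Proposition 1.4. If $\varepsilon_0=0$, its denominator converges uniformly to $\beta_0^2$. If $\varepsilon_0\ne0$, then $\hat\rho_n-\rho_0=O_{\mathbb P_+}(1/n)$, so the denominator equals $\beta_n^2$ except on a subinterval of length $O_{\mathbb P_+}(n^{-1/3})$. In both cases $\hat L_n\to L$. Since $\hat\varepsilon_n/\varepsilon_n\to1$, it follows that $\hat s_n/r_n\to L/(\alpha_0\beta_0)$.

Let $\Psi$ be the $\mathcal F$-conditional distribution function of $\arg\sup\ell$. Lemma 2.2 gives $\|\hat\Psi_n-\Psi\|_\infty\to0$ in probability, in each of the following cases.

- If $\varepsilon_0\ne0$, the Poisson law is selected with probability tending to one, and $\hat\varepsilon_n\to\varepsilon_0$.
- If $\gamma<\infty$, the Gaussian law is selected with probability tending to one, and $\hat g_n\to\gamma L/\alpha_0$.
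- If $\varepsilon_0=0$ and $\gamma=\infty$, then $\hat\varepsilon_n\to0$ and $\hat g_n\to\infty$. Both candidates converge to $\Psi^{\mathrm G}_\infty=\Psi$.

Theorem 1.1 now shows that $\hat\Psi_n(\hat s_n(\hat\rho_n-\rho_0))$ converges in law to $\Psi(\arg\sup\ell)$. This variable is uniform on $[0,1]$, because $\Psi$ is continuous. ∎

*Proof of Proposition 1.3.* Put $u=\sqrt n(\rho_1-\rho_0)$ and $\varepsilon=\varepsilon(\lambda)$, and let $I$ be the interval between $0$ and $u$. By Lemmas 3.1 and 3.2 and the inequality $\psi(s)\le\frac12s^2(1+e^s)$, the Kullback–Leibler divergence of one transition from $x$ is
$$\int\psi(\varepsilon G_\lambda(u))\,p_{\lambda,0}\,dy\le\varepsilon^2\int T_I^2\,\bar p\,dy\le C\varepsilon^2\omega_I(x).$$
By Lemma 3.4(ii), the divergence between the two laws of the observations is at most
$$C\varepsilon^2\sqrt n\,|u|=Cn\varepsilon^2|\rho_1-\rho_0|.$$
Let $A'=\{|\check\rho-\rho_0|<\frac12|\rho_1-\rho_0|\}$. On $A'$ we have $|\check\rho-\rho_1|\ge\frac12|\rho_1-\rho_0|$. The sum in the proposition is therefore at least
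$$\mathbb P_{\lambda,\rho_0}(A\setminus A')+\mathbb P_{\lambda,\rho_1}(A\cap A').$$
This is at least $\mathbb P_{\lambda,\rho_0}(A)$ minus the total variation distance between the two laws. Pinsker's inequality completes the proof. ∎
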